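# Restarting with Limited Rounds of Adaptivity: Optimal Expected Query Complexity for Coins, Bandits, and Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal, Agarwal, Assadi and Khanna (2017) find the $k$ most biased of $n$ coins, given a gap $\Delta$, with error probability $\delta$, in $r$ rounds and $O\big(\frac{n}{\Delta^2}(\mathrm{ilog}^{(r)}(n)+\ln\frac k\delta)\big)$ tosses. We show that the expected number of tosses can be much smaller under the same hard limit on rounds. We determine it up to universal constants for every $r$, every $k\le n/2$ and every $\delta\le1/4$.

With no additional promise, three rounds can save a polynomial factor on the instances of the earlier lower bound. In the worst case, the expected cost can be four times smaller than the best fixed budget. If a separating threshold is known, then for constant $k$ and $\delta=1/n$ the optimum is $\Theta(n\,\mathrm{ilog}^{(h)}(n)/\Delta^2)$, where $h$ is the largest integer with $h(h+1)/2\le r$. Matching full adaptivity then takes $(\frac12+o(1))(\log^*n)^2$ rounds.

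**Keywords:** Most biased coins, Limited adaptivity, Expected query complexity, Round elimination, Top-$k$ ranking

## 1. Introduction

When feedback is slow, a learner must submit its queries in a few large batches. A basic model of this constraint has $n$ coins of unknown bias, of which the top $k$ exceed the others by at least a known gap $\Delta$. The learner must identify these $k$ coins in $r$ rounds of tosses, with error probability at most $\delta$. Agarwal et al. (2017) proved that

$$O\Big(\frac n{\Delta^2}\big(\mathrm{ilog}^{(r)}(n)+\ln(k/\delta)\big)\Big)\tag{1}$$

tosses suffice, where $\mathrm{ilog}^{(r)}$ is the $r$-fold logarithm. They also proved that $\Omega\big(\frac{n}{\Delta^2r^4}\mathrm{ilog}^{(r)}(n/k)\big)$ tosses are needed for $\delta=1/4$.

Their algorithm pays $\ln(1/\delta)/\Delta^2$ for every coin in every run. A learner that recognizes a failed search could instead search cheaply and restart when necessary. Restarts consume rounds, however. How small can the expected cost be if every run must end after $r$ rounds?

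We answer this question with matching bounds. Let $\Lambda_r$ be the smallest of the following numbers:

$$\begin{aligned}&\mathrm{ilog}^{(h)}(n)+\mathrm{ilog}^{(a)}(1/\delta),&&\text{where }1\le a\le h\text{ and }h+(h-1)+\dots+(h-a+1)\le r;\\&\mathrm{ilog}^{(h)}(n),&&\text{where }h\ge1\text{ and }h(h+1)/2+2\le r.\end{aligned}\tag{2}$$

The optimal expected number of tosses has order

$$\Phi_r(s):=\frac1{\Delta^2}\Big[n(\Lambda_r+\ln k)+\Big(k+\frac ns\Big)\ln\frac1\delta\Big].\tag{3}$$

The parameter $s$ measures how easily an answer can be checked.

- For $s\in[k]$, the algorithm must be correct on **all** instances with gap at least $\Delta$, as in (1). Its cost is measured on instances where at least $s$ of the top coins lie within $\Delta/2$ of the $k$-th. Thus $s=1$ is the worst case, and $s=k$ covers the hard instances of Agarwal et al.
- The value $s=\infty$ means that a threshold separating the top coins from the rest is known.

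The choice $a=1$, $h=r$ shows that (3) never exceeds the order of (1). Table 1 shows how much smaller it can be.

*Table 1: Order of the number of tosses, multiplied by $\Delta^2$.*

| Setting | Rounds | Bound (1) | This paper (expected, tight) |
|---|---|---|---|
| Gap only, $k=s=\sqrt n$, $\delta=e^{-\sqrt n}$ | 3 | $n^{3/2}$ | $n\ln n$ |
| Gap only, $k=s=\ln n$, $\delta=1/n$ | 3 | $n\ln n$ | $n\ln\ln n$ |
| Threshold known, $k=1$, $\delta=1/n$ | 3–5 | $n\ln n$ | $n\ln\ln n$ |
| Same | 6–9 | $n\ln n$ | $n\ln\ln\ln n$ |
| Same | $\binom{\log^*n+1}{2}$ | $n\ln n$ | $n$ |

For $s=1$, our lower bound shows that the order of (1) is optimal even in expectation, with no loss depending on $r$. Only the constant can improve there. When $\ln(1/\delta)$ dominates $\ln k+\mathrm{ilog}^{(\lceil r/2\rceil)}(n)$, we show that the optimal expected cost is asymptotically $n\ln(1/\delta)/(8\Delta^2)$. A fixed budget must be four times as large.

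Our algorithm makes up to $a$ attempts. An attempt that spends about $u/\Delta^2$ tosses per coin fails with probability $e^{-u}$. Its successor can therefore spend $e^u/\Delta^2$ per coin, and so needs one round fewer. This produces the arithmetic progression in (2).

The lower bound shows that overlapping the attempts cannot help. Until a search has had enough rounds to finish, the learner cannot tell whether it is going well, and so cannot afford to raise its budget. We use this to eliminate a whole block of rounds at the price of one exponentiation.

### 1.1. Related Work

The closest work is that of Agarwal et al. (2017), and each of our attempts is a variant of their elimination procedure. Jin et al. (2019) obtain the optimal PAC query complexity in $O(\log^*_{k/\delta}n)$ rounds. Goyal and Saks (2010) and Cohen-Addad et al. (2020) prove related tradeoffs for noisy queries. None of these removes the factor $\ln(1/\delta)$ per item. Hassidim et al. (2020) attain the constant in $n\ln(1/\delta)/(2\epsilon^2)$ for finding an $\epsilon$-best arm.

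The idea of searching, verifying and restarting appears in Mannor and Tsitsiklis (2004). For $k=1$ and biases known up to a permutation, they obtain expected cost $\Theta((n+\ln\frac1\delta)/\Delta^2)$ with unboundedly many rounds. They also show that a fixed budget must be $\Omega(n\ln\frac1\delta/\Delta^2)$. To our knowledge, the dependence of this saving on the number of rounds was not known.

Lower bounds of the form $\sum_i\Delta_i^{-2}\ln(1/\delta)$ (Kaufmann et al., 2016) concern algorithms with no gap promise, and do not conflict with (3). The term $n\ln k$ goes back to Feige et al. (1994). Peng and Yang (2026) use a round-by-round change of measure, similar to the first step of our Lemma 6, to obtain iterated-logarithm bounds uniform in $r$ for a sparse linear problem. The second step of that lemma is the standard truncated second moment method.

### 1.2. Notation

We write $p_{[i]}$ for the $i$-th largest bias. Let $\mathrm{ilog}^{(0)}(x)=x$ and $\mathrm{ilog}^{(j+1)}(x)=\max\{1,\ln\mathrm{ilog}^{(j)}(x)\}$. Let $\log^*n$ be the least $j\ge1$ with $\mathrm{ilog}^{(j)}(n)=1$. We abbreviate
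$$L_j=\mathrm{ilog}^{(j)}(n),\qquad D_j=\mathrm{ilog}^{(j)}(1/\delta),\qquad D=\ln(1/\delta).$$
For $x,y\ge1$ and $j\ge1$,
$$\mathrm{ilog}^{(1)}(x+y)\le\mathrm{ilog}^{(1)}(x)+\mathrm{ilog}^{(1)}(y),\qquad \mathrm{ilog}^{(j)}(xy)\le\mathrm{ilog}^{(j)}(x)+\mathrm{ilog}^{(j)}(y).\tag{4}$$
The first inequality follows from $x+y\le2\max\{x,y\}$, and the second by induction. In particular, $\mathrm{ilog}^{(j)}(m)\ge L_j/2$ when $m\ge\sqrt n$. Hidden constants are universal unless subscripted.

## 2. Finding the $k$ Most Biased Coins at Optimal Expected Cost

Assume $1\le k\le n/2$ and $\Delta,\delta\in(0,1/4]$. An *instance* is a bias vector with $p_{[k]}-p_{[k+1]}\ge\Delta$. Its top $k$ coins are *heavy* and the others are *light*. A *threshold* is a number $\theta$ with $p_{[k+1]}+\Delta/2\le\theta\le p_{[k]}-\Delta/2$. For $s\in[k]$, an instance is *$s$-clustered* if $p_{[k-s+1]}-p_{[k]}\le\Delta/2$.

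An $r$-round algorithm may be randomized. It chooses each round's tosses from earlier outcomes, and uses at most $r$ rounds in every run. Among such algorithms with error at most $\delta$ on every instance, let $Q_r(s)$ be the infimum of the largest expected number of tosses on an $s$-clustered instance. For $Q_r(\infty)$, the algorithm also receives a threshold, every instance counts as $\infty$-clustered, and $1/s=0$.

### 2.1. A Restarting Algorithm with Limited Adaptivity

**Theorem 1** *For every $r\ge1$ and $s\in[k]\cup\{\infty\}$, we have $Q_r(s)=O(\Phi_r(s))$.*

The proof uses the coins only through Hoeffding's inequality. It therefore also applies to bandit arms with $1$-sub-Gaussian rewards, after multiplying the numbers of pulls by four.

#### 2.1.1. ALGORITHM

An attempt is an elimination procedure whose last round also tests the answer. Every round uses fresh tosses.

> **Algorithm 1** ATTEMPT$(\ell,s,\beta,\gamma)$
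>
> 1. Set $x=\ln(4k/\gamma)+\frac1s\ln(4/\beta)$ and $y_j=\mathrm{ilog}^{(j)}(n/\beta)$.
> 2. For $j=1,\dots,\ell-1$, if more than $2k$ coins remain:
>    - Set $m_j=\max\{k,\lceil n2^{-j}/y_{\ell-j}\rceil\}$ and $x_j=x+j+\ln(en/m_j)$.
>    - Toss each remaining coin $\lceil2x_j/\Delta^2\rceil$ times.
>    - Keep the $k+m_j$ coins with the largest empirical means, or all if fewer remain.
> 3. Toss each remaining coin $\lceil32\Delta^{-2}\ln(4n/(\beta\gamma))\rceil$ times, obtaining estimates $\hat p_i$.
> 4. If $s<\infty$, test whether $\hat p_{[k-s+1]}-\hat p_{[k]}\le3\Delta/4$. If $s=\infty$, test whether $\hat p_{[k]}\ge\theta$.
> 5. If the test passes, return the $k$ coins with the largest estimates. Otherwise report failure.

With $s=1$ the test always passes. The full algorithm has parameters $1\le a\le h$.

> **Algorithm 2** CASCADE$(a,h,s,\delta)$
>
> 1. Set $t_i=L_{h-i+1}+D_{a-i+1}$ for $i\in[a]$.
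> 2. For $i=1,\dots,a-1$, run ATTEMPT$(h-i+1,\ s,\ \delta2^{-i-1},\ 1/(2t_{i+1}))$. If it returns a set, output that set and stop.
> 3. Output the result of ATTEMPT$(h-a+1,\ 1,\ \delta/2,\ \delta/2)$.

#### 2.1.2. ANALYSIS

**Lemma 2** *Let $\ell\ge1$ and $\beta,\gamma\in(0,1/4]$, and allow any $k\le n$. Then ATTEMPT uses at most $\ell$ rounds and has the following properties.*

*(a) Every run makes $O\big(\Delta^{-2}[n(y_\ell+\ln\frac k\gamma)+(k+\frac ns)\ln\frac1\beta]\big)$ tosses.*

*(b) On every instance, it returns a wrong set with probability at most $\beta$.*

*(c) On an $s$-clustered instance, it returns the right set with probability at least $1-\gamma$.*

**Proof** Suppose more than $2k$ coins enter round $j\ge2$. Then $m_{j-1}>k\ge1$, so their number is at most $2m_{j-1}\le8n2^{-j}/y_{\ell-j+1}$. Also $x_j\le x+2j+1+y_{\ell-j+1}$.

In units of $\Delta^{-2}$, the first round therefore costs $O(n(x+y_\ell))$. The rounds $1<j<\ell$ cost $\sum_jO(n2^{-j}(x+j))=O(nx)$. If $\ell\ge2$, the last round costs $O(ky_1+nx)$. Since $k\ln n\le n+k\ln k$, part (a) follows.

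For (b) and (c), fix a threshold $\theta$ and draw the outcomes of all coins for all rounds in advance. A coin *slips* in round $j<\ell$ if its empirical mean equals $\theta$ or lies on the wrong side of it. These events are independent, and have probability at most $e^{-x_j}$ by Hoeffding's inequality. The probability that at least $m_j$ light coins slip in some round $j$ is at most
$$\sum_j(en/m_j)^{m_j}e^{-x_jm_j}=\sum_je^{-(x+j)m_j}\le e^{-xk}.$$
Outside this event, a heavy coin is lost only if it slips. Each heavy coin slips at some point with probability at most $e^{-x}$. Hence, for $d\in[k]$,
$$\Pr(\text{at least }d\text{ heavy coins are lost})\le e^{-xk}+(ke^{-x})^d\le2(ke^{-x})^d.\tag{5}$$
This is at most $\gamma/2$ for $d=1$, and at most $\beta/2$ for $d=s<\infty$.

Except with probability $\beta\gamma/2$, all estimates in Step 3 have error less than $\Delta/8$. Assume this holds. If no heavy coin was lost, the top $k$ estimates belong to the heavy coins, and the test passes on an $s$-clustered instance. This proves (c).

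If $s=\infty$, passing the test implies that all $k$ returned coins are heavy. If $s<\infty$, suppose that between $1$ and $s-1$ heavy coins were lost. Then the survivor of rank $k-s+1$ is heavy and the survivor of rank $k$ is light. Their estimates differ by more than $3\Delta/4$, so the test fails. Together with (5), this proves (b). ∎

**Proof** [of Theorem 1] CASCADE uses at most $h+\dots+(h-a+1)$ rounds. By Lemma 2(b), its error is at most $\sum_{i\ge1}\delta2^{-i-1}+\delta/2=\delta$ on every instance.

Put $B=n\ln k+(k+n/s)D$. By (4) and $h\ge a$, for $i<a$ we have
$$\ln t_{i+1}\le t_i,\qquad\mathrm{ilog}^{(h-i+1)}(2^{i+1}n/\delta)\le t_i+i+1.$$
So attempt $i$ costs $O(i(nt_i+B)/\Delta^2)$. The same bound holds for $i=a$, because $t_a=L_{h-a+1}+D$.

On an $s$-clustered instance, attempt $i\ge2$ is reached with probability at most $\prod_{j=2}^i(2t_j)^{-1}\le2^{1-i}/t_i$. The expected cost is therefore $O((nt_1+B)/\Delta^2)$. This covers the first line of (2).

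For the second line, let $h(h+1)/2+2\le r$. If $s<\infty$, use CASCADE$(2,\max\{h,2\},s,\delta)$. It fits in $r$ rounds, and its extra term $nD_2$ is absorbed by $B$, since
$$D_2\le1+\ln D\le\ln s+D/s\le\ln k+D/s.\tag{6}$$

If $s=\infty$, first run CASCADE$(h,h,\infty,1/(4n))$. This takes $h(h+1)/2$ rounds and has expected cost $O(n(L_h+\ln k)/\Delta^2)$. Next toss each of its $k$ output coins $\lceil2\Delta^{-2}\ln(2kn/\delta)\rceil$ times, and accept if all empirical means exceed $\theta$. Otherwise output the result of ATTEMPT$(1,1,\delta/2,\delta/2)$.

A wrong set is accepted with probability at most $\delta/2$, so the total error is at most $\delta$. The last round is needed with probability at most $1/n$. The two extra rounds thus cost $O(k\ln(n/\delta)/\Delta^2)$ in expectation, which is $O(\Phi_r(\infty))$. ∎

### 2.2. A Matching Lower Bound

**Theorem 3** *For every $r\ge1$ and $s\in[k]\cup\{\infty\}$, we have $Q_r(s)=\Omega(\Phi_r(s))$.*

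Before the proof, we record two consequences of Theorems 1 and 3.

**Corollary 4** *For $s\in[k]$ and $r\ge3$,*
$$Q_r(s)=\Theta\Big(\Delta^{-2}\Big[n\big(L_r+\ln k+\min\{D,L_{\lceil r/2\rceil}\}\big)+\Big(k+\frac ns\Big)D\Big]\Big).$$
*If $\delta\le1/n$, this is attained by an algorithm that also obeys (1) in every run on every instance.*

**Proof** For the upper bound, use $(a,h)=(1,r)$ or $(2,\lceil r/2\rceil)$, together with (6). For the lower bound, every choice in (2) other than $a=1$ has $2h-1\le r$. If $\delta\le1/n$, use the second pair. Both of its attempts cost $O(n\ln(k/\delta)/\Delta^2)$ by Lemma 2(a). ∎

**Corollary 5** *Let $k=O(1)$ and $\delta=1/n$. Then $Q_r(\infty)=\Theta(nL_h/\Delta^2)$, where $h$ is the largest integer with $h(h+1)/2\le r$. The least number of rounds that permits expected cost $O(n/\Delta^2)$ is $\frac12(\log^*n)^2\pm O(\log^*n)$.*

**Proof** Here $D_a=L_a$. Using $a$ attempts requires at least $a(a+1)/2$ rounds, with equality when $h=a$. The second line of (2) gains at most a factor of two. ∎

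#### 2.2.1. PROOF OF THE ROUND-DEPENDENT TERM

Call an instance *two-valued* if its heavy coins have bias $1/2$ and its light coins have bias $1/2-\Delta$. Such an instance is $s$-clustered for every $s$, and has a known threshold. The main work concerns a single heavy coin.

> **The search problem on $m$ coins.** An index $I\in[m]$ is uniform. Coin $I$ has bias $1/2$ and all others have bias $1/2-\Delta$. The goal is to output $I$.

Let $\mathbb P_i$ be the law of a run when $I=i$, and let $\mathbb P=\frac1m\sum_i\mathbb P_i$. Let $\mathbb P_0$ be the law when all coins are light. Histories include the algorithm's random seed.

Let $X_{i,j}$ be $6\Delta^2$ times the number of tosses of coin $i$ in the first $j$ rounds. It is determined by the first $j-1$ rounds. The *load* of an algorithm is $6\Delta^2/m$ times its expected number of tosses. Load and error are measured under $\mathbb P$.

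Let $W_{i,j}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the first $j$ rounds. By Fact 1 in Appendix A, $W_{i,j}^2e^{-X_{i,j}}$ is a supermartingale under $\mathbb P_0$. For $i\ne i'$, the product $W_{i,j}W_{i',j}$ is the likelihood ratio for making both coins heavy. Thus
$$\mathbb E_0\big[W_{i,j}^2\mathbf 1\{X_{i,j}\le x\}\big]\le e^x,\qquad\mathbb E_0[W_{i,j}W_{i',j}]=1.\tag{7}$$

We first show that a search with too few rounds cannot reliably detect that a heavy coin exists.

**Lemma 6** *Suppose the load is at most $u$, where $u\ge1$. Let $\ell\ge1$ and $\eta=6\sqrt{u/\mathrm{ilog}^{(\ell)}(m)}$.*

*(a) Every event $E$ determined by the first $\ell$ rounds satisfies $\mathbb P(E)\le\eta+\sqrt{2\mathbb P_0(E)}$.*

*(b) If the algorithm has at most $\ell$ rounds, it succeeds with probability at most $\eta+m^{-1/4}$.*

**Proof** Write $\lambda=\mathrm{ilog}^{(\ell)}(m)$. We may assume $\lambda>36u$. Set $w=\sqrt{u\lambda}/3\ge1$ and $x_j=\frac12\mathrm{ilog}^{(\ell-j+1)}(m)$. Then $x_1=\lambda/2$, $x_\ell=\frac12\ln m$, and $x_j=\frac12e^{2x_{j-1}}\ge x_{j-1}+1$.

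For $2\le j\le\ell$, define
$$E_{i,j}=\Big\{X_{i,j-1}\le x_{j-1},\ X_{i,j}>x_j,\ \sum_{i'}X_{i',j}\le wm\Big\}.$$
This event is determined by the first $j-1$ rounds. In any run it holds for at most $wm/x_j$ indices $i$. Cauchy–Schwarz and (7) give
$$\frac1m\sum_i\mathbb P_i(E_{i,j})\le\frac1m\sum_i\sqrt{e^{x_{j-1}}\mathbb P_0(E_{i,j})}\le\sqrt{\frac{we^{x_{j-1}}}{x_j}}=\sqrt{2w}\,e^{-x_{j-1}/2}.$$
The sum over $j$ is at most $4\sqrt w\,e^{-x_1/2}\le3w/x_1$. The first allocation is independent of $I$, so $\mathbb P(X_{I,1}>x_1)\le u/x_1\le w/x_1$. Markov's inequality gives $\mathbb P(\sum_iX_{i,\ell}>wm)\le u/w$. Altogether,
$$\mathbb P(X_{I,\ell}>\tfrac12\ln m)\le u/w+8w/\lambda\le\eta.$$

Let $Z_i=W_{i,\ell}\mathbf 1\{X_{i,\ell}\le\frac12\ln m\}$ and $Z=\frac1m\sum_iZ_i$. By (7), $\mathbb E_0Z_i^2\le\sqrt m$ and $\mathbb E_0Z^2\le1+m^{-1/2}\le2$. Hence
$$\mathbb P(E)\le\eta+\mathbb E_0[Z\mathbf 1_E]\le\eta+\sqrt{2\mathbb P_0(E)}.$$
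Similarly, the success probability in (b) is at most
$$\eta+\frac1m\sum_i\sqrt{\sqrt m\;\mathbb P_0(\text{output}=i)}\le\eta+m^{-1/4}.\qquad∎$$

The next lemma turns a history that leaves many plausible coins into a new search problem.

**Lemma 7** *Consider an $r$-round algorithm with error at most $\delta$ and load at most $u$. Suppose that $V=\{i:W_{i,j}\ge\omega\}$ has size at least $\rho m$ with $\mathbb P_0$-probability at least $\pi$. Then, for some $m'\ge\rho m$, there is an algorithm on $m'$ coins with $\max\{r-j,0\}$ rounds, error at most $3\delta/(\pi\rho\omega)$, and load at most $3u/(\pi\rho^2\omega)$.*

**Proof** For a $j$-round history $H$, consider continuing from $H$ when coin $i$ is heavy. Let $e(H,i)$ be the error probability, and let $c(H,i)$ be $6\Delta^2$ times the expected number of further tosses. Put $f=e/\delta+c/(um)$. Then
$$2\ge\mathbb E_0\Big[\frac1m\sum_iW_{i,j}f(H,i)\Big]\ge\rho\omega\,\mathbb E_0\Big[\mathbf 1\{|V|\ge\rho m\}\,\frac1{|V|}\sum_{i\in V}f(H,i)\Big].$$
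So there is a history with $|V|\ge\rho m$ for which the average of $f$ over $V$ is at most $3/(\pi\rho\omega)$. Identify the new input coins with $V$, continue from this history, and simulate all other coins as light. ∎

We can now remove $\ell+1$ rounds at the price of one exponentiation.

**Lemma 8** *Consider an $r$-round algorithm on $m\ge4$ coins with error at most $\delta$ and load at most $u$, where $u\ge1$. Let $\ell\ge1$, and suppose that either $\ell=1$ or $\mathrm{ilog}^{(\ell)}(m)\ge10^4u$. Then there is an algorithm on at least $m/2$ coins with $\max\{r-\ell-1,0\}$ rounds, error at most $e^{44u}\delta$, and load at most $e^{44u}$.*

**Proof** Add empty rounds if needed. Let $\mathbb P_*$ describe an experiment in which a uniform coin $J$ is heavy during the first $\ell$ rounds, and all coins are light in round $\ell+1$. The history of these rounds has density $\bar W=\frac1m\sum_iW_{i,\ell}$ with respect to $\mathbb P_0$. The allocation in round $\ell+1$ depends only on earlier rounds, where $\mathbb P_*$ agrees with $\mathbb P$. Therefore
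$$\mathbb E_*\sum_iX_{i,\ell+1}\le um.\tag{8}$$

We claim that $\mathbb P_*(\bar W>e^{20u})\le0.1$. If $\ell=1$, convexity and Facts 1–2 bound the divergence of $\mathbb P$ from $\mathbb P_0$ on the first round by $u$. Fact 3 then gives $\mathbb E_*(\ln\bar W)_+\le2u$, and Markov's inequality applies. Otherwise, use Lemma 6(a) with $\eta\le0.06$ and $\mathbb P_0(\bar W>e^{20u})\le e^{-20}$.

Next, condition on $J$ and fix $i\ne J$. Then $1/W_{i,\ell+1}$ is the likelihood ratio of this experiment to the one in which coin $i$ is also heavy, throughout. Facts 1–3 and (8) give
$$\mathbb E_*\sum_{i\ne J}\big(\ln(1/W_{i,\ell+1})\big)_+\le um+m\le2um.$$
So the expected number of $i\ne J$ with $W_{i,\ell+1}<e^{-20u}$ is at most $m/10$. With probability at least $0.6$ this number is at most $m/4$. In that case $V=\{i:W_{i,\ell+1}\ge e^{-20u}\}$ has at least $m/2$ elements.

Thus $|V|\ge m/2$ and $\bar W\le e^{20u}$ hold together with $\mathbb P_*$-probability at least $1/2$. Their $\mathbb P_0$-probability is therefore at least $\frac12e^{-20u}$. Apply Lemma 7 with $\rho=1/2$, $\omega=e^{-20u}$ and $\pi=\omega/2$, noting that $24ue^{40u}\le e^{44u}$. ∎

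**Proof** [of Theorem 3] Take an algorithm as in the definition of $Q_r(s)$, with expected cost at most $T$. Appendix B shows, for any number of rounds, that
$$T=\Omega\big((k+n/s)D/\Delta^2\big),\qquad\text{and}\qquad T=\Omega\big(n\ln(2k)/\Delta^2\big)\ \text{ if }n\ge32.\tag{9}$$
For bounded $n$, the first bound proves the theorem. It remains to show $T=\Omega(n\Lambda_r/\Delta^2)$ for large $n$.

Simulating $k-1$ heavy coins gives a search algorithm on $n-k+1>n/2$ coins. Its error is at most $\delta$, and its load is at most $u_1=\max\{1,12\Delta^2T/n\}$. Put
$$C=2\cdot10^4,\qquad v_1=Cu_1,\qquad v_{i+1}=e^{v_i},\qquad u_i=v_i/C.$$
Then $e^{44u_i}\le u_{i+1}$. By (9), it suffices to prove $\Lambda_r\le5v_1$.

Let $h\ge1$ be least with $L_h<v_1$, and let $a\ge1$ be least with $v_a>D/4$. Taking logarithms repeatedly in $D<4v_a$ gives $D_a\le4v_1$. Exponentiating repeatedly in $v_1\le L_{h-1}$ gives
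$$v_i\le L_{h-i}\qquad(1\le i<h).\tag{10}$$

Set $b=\min\{a,h+1\}$. For $i=1,\dots,b-1$, apply Lemma 8 with $u=u_i$ and $\ell=\max\{h-i,1\}$. Since $h\le\log^*n$, the number $m$ of coins stays at least $n2^{-h-1}\ge\sqrt n$. So (4) and (10) give $\mathrm{ilog}^{(h-i)}(m)\ge10^4u_i$ for $i<h$, as the lemma requires.

The resulting algorithm has load at most $u_b$. Its error is at most $1/4$. This is immediate if $b=1$, and otherwise the error is at most $\delta\exp(\sum_{i<b}v_i)\le e^{-D/2}\le e^{-2v_1}$. It must therefore have at least one round. If $b<h$, then by (10) and Lemma 6(b) it has at least $h-b+1$ rounds. Counting the rounds removed gives two cases.

- If $a\le h$, then $r\ge h+(h-1)+\dots+(h-a+1)$. Hence $\Lambda_r\le L_h+D_a\le5v_1$.
- If $a>h$, then $r\ge\sum_{i=1}^{h-1}(h-i+1)+2+1=h(h+1)/2+2$. Hence $\Lambda_r\le L_h<v_1$. ∎

### 2.3. The Leading Constant in the Worst Case

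Theorems 1 and 3 give $Q_r(1)=\Theta(n(L_r+\ln(k/\delta))/\Delta^2)$. A restart still helps here, once there are enough rounds for two searches. The proof is in Appendix C.

**Theorem 9** *Let $n\to\infty$, $\Delta\to0$, $k=o(n)$, $r\ge3$ and $L_r+\ln k=o(D)$. Put $h=\lceil r/2\rceil$.*

*(a) If $L_h=o(D)$, then $Q_r(1)=(1+o(1))\,nD/(8\Delta^2)$.*

*(b) If $D=o(L_h)$, then $Q_r(1)=(1+o(1))\,nD/(2\Delta^2)$.*

*(c) A $\delta$-error algorithm that makes at most $T$ tosses in every run has $T\ge(1-o(1))\,nD/(2\Delta^2)$, whatever its number of rounds.*

## 3. Top-$k$ Ranking from Pairwise Comparisons

Suppose item $i$ beats item $j$ with unknown probability $P_{ij}=1-P_{ji}$. We seek the $k$ items with the largest Borda scores $\tau_i=\frac1{n-1}\sum_{j\ne i}P_{ij}$. Define gaps, clusters and thresholds using these scores.

**Theorem 10** *For $\Delta\le1/8$, the optimal expected number of comparisons in $r$ rounds is $\Theta(\Phi_r(s))$.*

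**Proof** As in Agarwal et al. (2017), comparing $i$ with a uniform opponent simulates a coin of bias $\tau_i$. This gives the upper bound.

Conversely, take coins with gap parameter $\Delta'=2\Delta(n-1)/n\le1/4$. To compare $i$ and $j$, toss both, let heads beat tails, and break ties uniformly. Then
$$P_{ij}=\tfrac12+\tfrac12(p_i-p_j),\qquad\tau_i-\tau_j=\tfrac{\Delta}{\Delta'}(p_i-p_j).$$
This preserves the gap and cluster conditions, so Theorem 3 applies for finite $s$. For $s=\infty$, its proof uses only two-valued instances. Their two Borda scores are known, so we can supply a threshold. ∎

## 4. Conclusion

We determined the expected query complexity of finding the $k$ most biased coins for every limit on the number of rounds. One optimal search takes about $\log^*n$ rounds. With a known threshold, high confidence at the same expected cost can take about $\frac12(\log^*n)^2$ rounds.

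Our algorithm takes $s$ as a tuning parameter. A wrong finite value never affects correctness, but we have not determined the price of adapting to all values at once. Theorem 9 also leaves the leading constant open when $\ln(1/\delta)$ is comparable to $L_{\lceil r/2\rceil}$, or does not dominate $L_r+\ln k$.

## Appendix A. Tools from Information Theory

Let $\mathrm{kl}(p,q)$ denote the Kullback–Leibler divergence between Bernoulli laws with means $p$ and $q$.

**Fact 1** *Let $p,q\in[1/4,3/4]$ and $\chi^2=(p-q)^2/(q(1-q))$. Then $\mathrm{kl}(p,q)\le\chi^2\le6(p-q)^2$. Under bias $q$, the likelihood ratio of bias $p$ to bias $q$ for one toss has second moment $1+\chi^2$.*

**Fact 2** (Chain rule and data processing; see Kaufmann et al., 2016, Lemma 1.) *Suppose two experiments differ only in that certain coins $i$ have bias $p_i$ in the first and $p_i'$ in the second. The divergence between their histories is $\sum_i\mathbb E[N_i]\,\mathrm{kl}(p_i,p_i')$, where $N_i$ counts tosses in the first experiment. If the correct answers differ and the error is at most $\delta\le1/4$ in both, this sum is at least $\mathrm{kl}(1-\delta,\delta)\ge D/3$.*

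**Fact 3** *For equivalent laws $P$ and $Q$, we have $\mathbb E_P(\ln\frac{dP}{dQ})_+\le\mathrm{KL}(P\|Q)+1$.*

Fact 3 holds because the negative part of $\ln\frac{dP}{dQ}$ is at most $\frac{dQ}{dP}$, whose $P$-mean is $1$.

## Appendix B. Details of the Lower Bound

We prove the three terms in (9).

**The term $kD$.** In a two-valued instance, form $k$ disjoint pairs, each with one heavy and one light coin. Swapping a pair changes the answer. By Facts 1–2, each pair receives $\Omega(D/\Delta^2)$ tosses in expectation.

**The term $nD/s$, for finite $s$.** Give $k-s$ coins bias $1/2+\Delta$, give $s$ coins bias $1/2$, and give the rest bias $1/2-\Delta$. This instance is $s$-clustered. Raising any $s$ light coins to $1/2+\Delta$ produces an instance with gap $\Delta$ and a different answer. Applying Fact 2 to disjoint groups gives
$$T\ge\Big\lfloor\frac{n-k}s\Big\rfloor\frac{\mathrm{kl}(1-\delta,\delta)}{\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)}=\Omega\Big(\frac{nD}{s\Delta^2}\Big).\tag{11}$$

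**The term $n\ln(2k)$.** Take a two-valued instance with a uniform heavy set $S$, and draw each coin's sequence of outcomes in advance. Let $F$ be the event that the algorithm outputs $S$ within $8T$ tosses. Then $\Pr(F)\ge5/8$.

Put $t=\lfloor\ln(1+k/4)/(6\Delta^2)\rfloor$. In a second experiment, choose $I\in S$ uniformly and draw its first $t$ outcomes with the light bias. Given $S$, the density of the new outcome sequences with respect to the old is an average of $k$ independent variables. By Fact 1, each has mean $1$ and variance at most $e^{6\Delta^2t}-1\le k/4$. The total variation distance is thus at most $1/4$, so $F$ has probability at least $3/8$ in the second experiment.

Couple this with a third experiment in which $I$ is light throughout, listing each round's tosses in a fixed order. The two runs agree until toss $t+1$ of coin $I$ is requested. So if $F$ occurs in the second run, then the third run either outputs $S$ or tosses $I$ more than $t$ times among its first $8T$ tosses.

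Given $S\setminus\{I\}$, the third run is independent of $I$, which is uniform over $n-k+1$ coins. Therefore
$$\frac38\le\frac{1+8T/(t+1)}{n-k+1}.$$
For $n\ge32$ this gives $T\ge n(t+1)/64=\Omega(n\ln(2k)/\Delta^2)$. ∎

## Appendix C. Details of the Leading Constant

We prove Theorem 9. Fix $\epsilon\in(0,1/10)$, and let $\epsilon\to0$ at the end.

**Upper bounds.** Choose
$$\text{(a): }\ \ell=h,\ \ t=\Big\lceil\frac{(1+\epsilon)D}{2(2-3\epsilon)^2\Delta^2}\Big\rceil;\qquad\text{(b): }\ \ell=r,\ \ t=\Big\lceil\frac{(1+\epsilon)D}{2(1-\epsilon)^2\Delta^2}\Big\rceil.$$
In both cases $\ell\ge2$ and $L_\ell=o(D)$. Let $m=\lceil\sqrt n+n/(DL_{\ell-1})\rceil$. Then $m=o(n)$ and $\ln(en/m)=o(D)$.

In round one, toss every coin $t$ times and keep the top $k+m$. Let $c$ be the largest empirical mean of a discarded coin. Put $z=p_{[k+1]}+\epsilon\Delta$, and consider two events.

- At least $m$ light coins have empirical mean at least $z$. This has probability at most $(en/m)^me^{-2mt\epsilon^2\Delta^2}=o(\delta)$.
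- Some heavy coin has empirical mean at most $z$. This has probability at most $ke^{-2t(1-\epsilon)^2\Delta^2}$, which is $e^{-\Omega(D)}$ in (a) and $o(\delta)$ in (b).

Outside these events, all heavy coins are kept and $c<z$.

Run ATTEMPT$(\ell-1,1,\delta/8,\delta/8)$ on the kept coins, with $\epsilon\Delta$ in place of $\Delta$. Its cost is
$$O_\epsilon\big((k+m)(L_{\ell-1}+D)/\Delta^2\big)=o(nD/\Delta^2),$$
because $mL_{\ell-1}=o(n)$ and $kL_{\ell-1}\le n+k\ln k$. In case (b), output its result. The error is at most $\delta/8+o(\delta)$.

In case (a), accept its result only if its final estimates satisfy $\hat p_{[k]}\ge c+(1-2\epsilon)\Delta$. Otherwise output the result of ATTEMPT$(h-1,1,\delta/2,\delta/2)$ on all coins. At most $2h-1\le r$ rounds are used.

Whatever coins were kept, the estimates used in this test are accurate within $\epsilon\Delta$ except with probability $\delta/8$. If they are accurate, $c<z$, and the result is right, then it is accepted. So the restart has probability $e^{-\Omega(D)}$. Since $L_{h-1}\le e^{L_h}=e^{o(D)}$, its expected cost is $o(nD/\Delta^2)$.

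Now suppose that the estimates are accurate, a heavy coin was discarded in round one, and the result is accepted. The result contains a light coin, whose bias is at least $c+(1-3\epsilon)\Delta$. Every heavy coin therefore has bias at least $c+(2-3\epsilon)\Delta$. So the discarded heavy coin was underestimated by at least $(2-3\epsilon)\Delta$. This happens to some heavy coin with probability at most $k\delta^{1+\epsilon}=o(\delta)$. The total error is at most $\delta/8+\delta/8+\delta/2+o(\delta)\le\delta$.

**Lower bounds.** Part (a) follows from (11) with $s=1$, since $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)=(8+o(1))\Delta^2$.

For (b) and (c), pass to the search problem on $m=n-k+1$ coins. Suppose that $T\le(1-4\epsilon)mD/(2\Delta^2)$ along a subsequence, so the load is at most $3D$. Put $t=(1-2\epsilon)D/(2\Delta^2)$.

Draw all outcome sequences in advance under $\mathbb P_0$. Each coin's log-likelihood ratio is a random walk whose steps have mean $-(2+o(1))\Delta^2$ and variance $O(\Delta^2)$. By Kolmogorov's inequality, it falls below $-(1-\epsilon)D$ within $t$ steps with probability $O_\epsilon(1/D)$. So, with probability $1-o(1)$, this happens to at most $\epsilon m/2$ coins.

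For (b), let $E$ be the event that the first $h+1$ rounds use at most $T/(1-\epsilon)$ tosses. It is determined by the first $h$ rounds, and $\mathbb P(E)\ge\epsilon$. Since $D=o(L_h)$, Lemma 6(a) gives $\mathbb P_0(E)\ge\epsilon^2/2-o(1)$. On $E$, at least $\epsilon m$ coins receive at most $t$ tosses in these rounds.

Lemma 7 therefore applies with $j=h+1$, $\rho=\epsilon/2$, $\omega=\delta^{1-\epsilon}$ and $\pi=\epsilon^2/4$. It yields an algorithm on at least $\sqrt n$ coins with at most $h-1$ rounds. Its error is $O_\epsilon(\delta^\epsilon)=o(1)$, and its load is $O_\epsilon(De^D)=o(L_{h-1})$. This contradicts Lemma 6(b).

For (c), the budget holds in every run, including under $\mathbb P_0$, since every finite history has positive likelihood ratios. Apply Lemma 7 to the complete history, with the same $\rho$ and $\omega$ and with $\pi=1/2$. The result is an algorithm on at least $\epsilon m/2$ coins with no rounds and error $o(1)$, which is impossible. ∎
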